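\documentclass{article}
\usepackage{latexsym,amsmath,amsfonts,amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{ex}{Example}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\RR}{{\mathcal R}}
\newcommand{\BB}{{\mathcal B}}

\title{Fr\'echet--Hoeffding bounds and attainable correlations\\
for copulas defined from matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how much dependence can be modeled by a copula density with $p$
product terms, when the terms may have any sign and the margins are arbitrary.
Every such copula is shown to lie below an ordinal sum of at most $200p$
independence copulas. Up to a constant factor in the size, block copulas are
thus optimal for all margins and all measures of concordance at once.
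For the correlation coefficient, the factor is one when the margins are
identical: the largest correlation is exactly one minus the normalized error
of the best $p$-point quantizer. For any two regular margins, the factor tends
to one and we find the exact asymptotic distance to the Fr\'echet--Hoeffding
bound. In general, the factor cannot be less than $4/3$.
\end{abstract}

\section{Introduction}

A random pair with marginal cumulative distribution functions (cdf) $F$ and
$G$ has joint cdf $C(F(x),G(y))$ for some copula $C$, and its correlation is
largest at the Fr\'echet--Hoeffding bound $M(u,v)=\min(u,v)$,
see~\cite{NELSEN06}. Tractable families often stay far from this bound. With
uniform margins, the Farlie-Gumbel-Morgenstern family stops at $1/3$, and
many extensions have been designed to raise this value~\cite{BKG,HK84,HK99}.
Amblard, Girard and Menneteau~\cite{AGM} unified several of them, as well as
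the copulas based on partitions of unity~\cite{LMT}, through the densities
\begin{equation}
\label{eqmat}
c(u,v)={}^t\!\phi(u)A\phi(v),
\end{equation}
where $\phi$ is a vector of $p$ orthonormal functions with $\phi_1=1$ and $A$
is a $p\times p$ matrix. They obtained a Spearman's Rho of $1-1/p^2$ from the
Haar basis, that is, by spreading the mass over $p$ diagonal blocks.

This raises the question of what the best $\phi$ and $A$ can achieve for given
margins and given $p$. For $p=2$, which is the Sarmanov family, the largest
correlation was found by Shubina and Lee~\cite{SL}, see also~\cite{AG,BW}.
When the number of terms grows, Lin and Huang~\cite{LH} showed that the
correlation can approach one for margins of the same type, and studied the
speed of their constructions. We know of no matching upper bound for general
margins and $p\geq 3$. The difficulty comes from the signs. When $p=2$, the
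density is a finite mixture of product densities~\cite{BW}, whereas a
nonnegative matrix of rank three may require arbitrarily many mixture
components~\cite{BL}.\\

\noindent We prove that signed terms can nevertheless save at most a constant
factor. Each copula with $p$ product terms is dominated, at every point of the
unit square, by a block copula with at most $200p$ blocks. For the correlation
coefficient, we then show that they save nothing if the margins are identical
or if one of them is uniform, and asymptotically nothing if both margins are
regular. For some margins, however, $3k$ signed terms do better than any
mixture with $4k-1$ components.

Section~\ref{secdef} sets the notation. The domination theorem is stated in
Section~\ref{secord}, the exact bounds in Section~\ref{secdep} and the
asymptotic solution in Section~\ref{secapp}. Section~\ref{secex} contains
examples, including the one where signs help, and Section~\ref{seconcl} lists
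what remains open. All proofs are gathered in the Appendix.

\section{Copulas of finite rank}
\label{secdef}

The length of an interval $I$ is written $|I|$, and $(U,V)$ denotes a random
pair with cdf $C$.

\begin{definition}
Let $p\geq 1$.
\begin{itemize}
\item[(i)] $\RR_p$ is the set of copulas with a density
$c(u,v)=\sum_{i=1}^p\alpha_i(u)\beta_i(v)$, where the functions
$\alpha_i,\beta_i\in L_2([0,1])$ may take both signs.
\item[(ii)] $\BB_p$ is the set of block copulas with at most $p$ blocks. Their
densities are $\sum_k\mathbb{I}\{(u,v)\in K_k^2\}/|K_k|$, where
$K_k=[t_{k-1},t_k]$, $0=t_0<\dots<t_n=1$ and $n\leq p$.
\end{itemize}
\end{definition}
The set $\RR_p$ contains all the copulas~(\ref{eqmat}), whatever the choice of
$\phi$. It also contains the copulas which are mixtures of $p$ product
distributions, and in particular those based on a partition of unity with $p$
elements. A block copula $B$ is an ordinal sum of independence copulas:
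\begin{equation}
\label{eqblock}
B(u,v)=a+\frac{(u-a)(v-a)}{b-a}\quad\mbox{if $u$ and $v$ lie in the same block
$[a,b]$,}
\end{equation}
and $B=M$ elsewhere. With $p$ blocks, it is the case $A=I_p$ of~(\ref{eqmat})
for a basis $\phi$ of step functions.

Let $F$ and $G$ have finite positive variances $\sigma_F^2$ and $\sigma_G^2$,
and quantile functions $f$ and $g$. By Hoeffding's formula, the correlation of
$f(U)$ and $g(V)$ is
\begin{equation}
\label{eqhoef}
\rho(C;F,G)=\frac{1}{\sigma_F\sigma_G}\iint
\{C(F(x),G(y))-F(x)G(y)\}\,dx\,dy .
\end{equation}
We write $\rho_\infty(F,G)=\rho(M;F,G)$ and
$$
\rho_p(F,G)=\sup_{C\in\RR_p}\rho(C;F,G),\qquad
\rho^\BB_p(F,G)=\sup_{B\in\BB_p}\rho(B;F,G).
$$
The first supremum runs over $2p$ functions, the second one over $p-1$ real
numbers. Finally, the quantization error $e_p(Z)$ of a square integrable
variable $Z$ is defined by
$$
e_p^2(Z)=\min_{z_1,\dots,z_p}\E\min_{1\leq i\leq p}(Z-z_i)^2 .
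$$
The minimum is attained, see~\cite{GL}, Theorem~4.12. If $Z$ has cdf $F$, we
put $q_p(F)=e_p^2(Z)/\sigma_F^2$.

\section{Ordering properties}
\label{secord}

Our main result is a Fr\'echet--Hoeffding bound for copulas of finite rank.

\begin{theo}
\label{thdom}
For every $C\in\RR_p$, there exist $B,B'\in\BB_{200p}$ such that
$$
u-B'(u,1-v)\leq C(u,v)\leq B(u,v)\quad\mbox{for all }(u,v)\in[0,1]^2 .
$$
\end{theo}
No symmetry, smoothness or positive dependence is assumed. Since
$\BB_p\subset\RR_p$, one immediately gets:

\begin{coro}
\label{coall}
If $\kappa$ is a functional on copulas which is nondecreasing for the
pointwise order, then
$$
\sup_{\BB_p}\kappa\leq\sup_{\RR_p}\kappa\leq\sup_{\BB_{200p}}\kappa .
$$
In particular, $\rho_p^\BB(F,G)\leq\rho_p(F,G)\leq\rho^\BB_{200p}(F,G)$ for
all margins.
\end{coro}
This covers every measure of concordance, and the expectation of a
supermodular function under given margins~\cite{TCHEN}. In terms of low-rank
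optimal transport~\cite{SCP} on the line with a submodular cost, relaxing the
nonnegative rank to the ordinary rank is worth at most a constant factor in
the rank.

It was noted in~\cite{AGM} that the copulas~(\ref{eqmat}) have no tail
dependence. Theorem~\ref{thdom} also limits the number of scales over which
they can imitate it.

\begin{coro}
\label{cotail}
If $C\in\RR_p$, then
$\displaystyle\int_0^1\PP(V\leq u\,|\,U\leq u)\,\frac{du}{u}\leq 400p$, and
the order $p$ is attained.
\end{coro}

The proof of Theorem~\ref{thdom} starts from the obstructions to domination.
Let us call an interval $[a,b]$, $a<b$, \emph{steep} for $C$ if
\begin{equation}
\label{eqsteep}
C(u,v)>a+\frac{(u-a)(v-a)}{b-a}\quad\mbox{for some }(u,v)\in[a,b]^2 .
\end{equation}

\begin{lemm}
\label{lemgreedy}
Let $C$ be a copula and $n\geq 1$. Either $C\leq B$ for some $B\in\BB_n$, or
$[0,1]$ can be cut into $n$ steep intervals.
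\end{lemm}
Introduce $\pi(I,J)=\PP(U\in I,V\in J)$ and the mass crossing a point $t$,
$$
d(t)=t-C(t,t)=\PP(U\leq t<V)=\PP(V\leq t<U).
$$
A steep interval provides a point with little crossing mass. When it is
preceded by such a point, it also provides a heavy rectangle.

\begin{lemm}
\label{lemcell}
Let $[a,b]$ be steep.
\begin{itemize}
\item[(i)] One has $d(a)\leq b-a$.
\item[(ii)] If $0\leq x<a$ and $25d(x)\leq a-x$, there are intervals
$I,J\subset[x,b]$ such that $m=\pi(I,J)$ satisfies $m>0$, $m\geq 24d(x)$ and
$|I||J|\leq\frac{25}{24}m(b-x)$.
\end{itemize}
\end{lemm}
These rectangles may have very different sizes, and $I\times J$ may carry only
a tiny part of the mass of the strip above $I$. The main step is to arrange
half of them in a forest, and to rescale the columns of the matrix
$(\pi(I_k,J_l))$ along its branches so that it becomes diagonally dominant.

\section{Dependence properties}
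\label{secdep}

We now turn to exact results. Let $C$ be any copula and let
$T\varphi(u)=\E(\varphi(V)\,|\,U=u)$ be its Markov operator on $L_2([0,1])$.
Define
$$
s_p(C)=\inf\{\|T-R\|:\ R\mbox{ is a bounded operator of rank at most }p\}.
$$
When $T$ is compact, $s_p(C)$ is the $p$th nontrivial canonical correlation of
$(U,V)$. It vanishes on $\RR_p$.

\begin{theo}
\label{thquant}
For every copula $C$, all margins and all $p\geq 1$,
$$
\rho(C;F,G)^2\leq\{1-(1-s_p(C))q_p(F)\}\,\{1-(1-s_p(C))q_p(G)\}.
$$
\end{theo}
For $p=1$, this is the classical bound by the first canonical correlation.
For identical margins, it solves our problem.

\begin{coro}
\label{coexact}
For every $F$ and every $p\geq 1$,
$$
\rho_p(F,F)=\rho_p^\BB(F,F)=1-q_p(F).
$$
The maximum is attained by the block copula built on the cells of an optimal
$p$-point quantizer of $F$.
\end{coro}
Blocks are also exactly optimal as soon as one margin is uniform.

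\begin{prop}
\label{propunif}
For every $C\in\RR_p$, there exists $B\in\BB_p$ such that
$\int_0^1C(u,v)dv\leq\int_0^1B(u,v)dv$ for all $u\in[0,1]$. Consequently,
$\rho_p(F,G)=\rho_p^\BB(F,G)$ for every $F$ when $G$ is uniform.
\end{prop}
Theorem~\ref{thquant} is deduced from the following lemma.

\begin{lemm}
\label{lemborsuk}
Let $a>0$, let $S\subset{\mathbb R}$ be finite or empty, and let $\Lambda$ be
a bounded linear map of rank at most $p$ on the continuous functions on
$[-a,a]$. There exist points $z_1,\dots,z_p$ and a $1$-Lipschitz function
$\psi$ on $[-a,a]$ such that
$$
\Lambda\psi=0\quad\mbox{and}\quad
|\psi(y)|=\mathrm{dist}(y,S\cup\{z_1,\dots,z_p\}).
$$
\end{lemm}
Finding a zigzag function in a kernel through the Borsuk--Ulam theorem is a
standard device in the theory of widths~\cite{HR,PINKUS}, and
Lemma~\ref{lemborsuk} is a variant of it. Micchelli and Pinkus~\cite{MP} used
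this device to find the best $L_1$ approximation of a totally positive kernel
by tensor products. In view of~(\ref{eqhoef}), their problem is close to ours,
in particular for uniform margins, but their approximant need not be a copula.
For reversible Markov chains, an inequality of the type~(\ref{eqdir}) below,
with more steps and a larger constant, underlies the improved Cheeger
inequality of Kwok {\it et al.}~\cite{KLLOT}.

\section{Approximation properties}
\label{secapp}

For two different margins, the bound of Theorem~\ref{thquant} may exceed
$\rho_\infty(F,G)$. The next result gives the exact speed at which this value
can be approached.

\begin{theo}
\label{thasym}
Suppose that $F$ and $G$ have a finite moment of some order larger than two,
and that their quantile functions have continuous positive derivatives on
$(0,1)$. Then
$$
\lim_{p\to\infty}p^2\{\rho_\infty(F,G)-\rho_p(F,G)\}
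=\frac{1}{12\sigma_F\sigma_G}
\left(\int_0^1\{f'(u)g'(u)\}^{1/3}du\right)^3<\infty ,
$$
and the same limit holds with $\rho_p^\BB$ in place of $\rho_p$.
\end{theo}
Hence no choice of $\phi$ and $A$ improves, to first order, on block copulas
whose endpoints are spread with a density proportional to $(f'g')^{1/3}$.

\section{Examples}
\label{secex}

\subsection{Classical margins}

\begin{ex}
For two Gaussian margins, Corollary~\ref{coexact} and the tables
of~\cite{MAX} give $\rho_2=2/\pi$, $\rho_3\approx0.8098$,
$\rho_4\approx0.8825$ and $\rho_5\approx0.9201$, while Theorem~\ref{thasym}
gives $1-\rho_p\sim\sqrt3\,\pi/(2p^2)$. For two uniform margins, $q_p=1/p^2$,
which matches the value reached by the Haar basis in~\cite{AGM}.
\end{ex}

\begin{ex}
For an exponential margin and a uniform one, $f'(u)g'(u)=1/(1-u)$. Blocks are
optimal for every $p$, and
$$
\rho_p=\frac{\sqrt3}{2}-\frac{9\sqrt3}{16p^2}+o(p^{-2}).
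$$
\end{ex}

\subsection{Margins for which signs help}

Let $0<\varepsilon\leq1$ and $k\geq 1$. The matrix
$$
P_\varepsilon=\begin{pmatrix}
\varepsilon&1&0&0\\ 0&\varepsilon&1&0\\ 0&0&\varepsilon&1\\
\varepsilon^4&0&0&\varepsilon\end{pmatrix}
$$
has determinant zero and rank three. Place $k$ copies of it along a diagonal
and divide by the total mass $N=k(3+4\varepsilon+\varepsilon^4)$. This defines
a distribution on $\{1,\dots,4k\}^2$. Let $F,G$ be its margins and let
$C_\varepsilon\in\RR_{3k}$ be its checkerboard copula, which spreads each
probability uniformly over the corresponding rectangle of $[0,1]^2$.

\begin{prop}
\label{propsign}
One has $\rho_\infty(F,G)-\rho(C_\varepsilon;F,G)\leq
2\varepsilon^4/(\sigma_F\sigma_G)$, whereas every copula $C$ which is a
mixture of at most $4k-1$ product distributions satisfies
$$
\rho_\infty(F,G)-\rho(C;F,G)\geq
\frac{\varepsilon^2}{(8k)^4\sigma_F\sigma_G}.
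$$
\end{prop}
Letting $\varepsilon\to0$ shows that the constant in Theorem~\ref{thdom}
cannot be less than $4/3$. It also shows that $\rho_p=\rho_p^\BB$ fails for
some margins as soon as $p=3$. Moreover, reversing the order of the columns
makes the table symmetric, so that its copula has the form~(\ref{eqmat}) with
$p=3k$. Even for identical margins, matrix copulas can therefore reach
\emph{negative} correlations that no partition of unity of the same size can
reach.

\section{Conclusion and further work}
\label{seconcl}

Up to a constant factor in their number, diagonal blocks provide all the
concordance available to a copula defined from a matrix. The largest
correlation has been determined exactly for identical margins and when one
margin is uniform, and to first order for regular margins. Two questions are
left open. We have not tried to optimize the constant $200$, and its best
value is only known to be at least $4/3$. Nor do we have an exact expression
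of $\rho_p(F,G)$ for arbitrary margins and fixed $p\geq3$. By
Proposition~\ref{propsign}, it has to involve copulas other than blocks.

\section{Appendix}

\subsection{Proofs of main results}

\paragraph{Proof of Theorem~\ref{thdom}.}

The copulas of $(U,1-V)$ and $(1-U,1-V)$ belong to $\RR_p$. The lower bound
is the upper bound for the first of them, so we only prove the upper bound.
Two facts are used. First, any matrix of the form $(\pi(I_k,J_l))_{k,l}$ has
rank at most $p$. Second,
\begin{equation}
\label{eqleak}
\PP(U\in[a,b],\,V\notin[a,b])\leq d(a)+d(b).
\end{equation}
Assume that no $B\in\BB_{200p}$ dominates $C$.

\medskip\noindent\emph{Step 1: construction of $2p$ rectangles.}
By Lemma~\ref{lemgreedy}, $[0,1]$ can be cut into $200p$ steep intervals.
Gather them into $4p$ groups of $50$ consecutive intervals, and mark a
shortest interval in each group. Replacing $(U,V)$ by $(1-U,1-V)$ turns a
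steep interval $[a,b]$ into a steep interval $[1-b,1-a]$, because
$$
1-u-v+a+\frac{(u-a)(v-a)}{b-a}=1-b+\frac{(b-u)(b-v)}{b-a}.
$$
We may thus assume that, in at least $r=2p$ groups, the marked interval is
among the first $25$. In such a group, let $x$ be the left endpoint of the
marked interval, $h$ its length, and $[a,b]$ the interval located $25$ places
further. Then $a-x\geq25h\geq25d(x)$ by Lemma~\ref{lemcell}(i), so that
Lemma~\ref{lemcell}(ii) applies.

Keeping $r$ of these groups yields points $x_1<\dots<x_r<x_{r+1}:=1$ and
intervals $I_k,J_k\subset K_k:=[x_k,x_{k+1}]$. Put $d_k=d(x_k)$,
$\ell_k=|K_k|$ and $m_k=\pi(I_k,J_k)>0$. Then $d_{r+1}=0$ and, for $k\leq r$,
\begin{equation}
\label{eqcells}
25d_k\leq\ell_k,\qquad 24d_k\leq m_k,\qquad
|I_k||J_k|\leq\tfrac{25}{24}m_k\ell_k .
\end{equation}

\medskip\noindent\emph{Step 2: selection of $p+1$ of them.}
Let $\eta=9/20$, and call $k\leq r$ \emph{closed} if $d_{k+1}\leq\eta\ell_k$.
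For a closed index, $d_k+d_{k+1}<\ell_k/2$. By~(\ref{eqleak}), the matrix
$(\pi(K_k,K_l))$ restricted to the closed indices is strictly diagonally
dominant, hence invertible. There are thus at most $p$ closed indices, and $r$
is one of them.

For $k\leq r$, let $j(k)$ be the smallest $j>k$ such that
$d_j\leq\eta\ell_k$. It exists since $d_{r+1}=0$, and
\begin{equation}
\label{eqbetween}
d_l>\eta\ell_k\geq d_{j(k)}\quad\mbox{whenever }k<l<j(k).
\end{equation}
Call $k$ \emph{good} if $d_{j(k)}\leq d_k$, and \emph{bad} otherwise. Let $k$
be bad and $j=j(k)$. Then $d_j>0$, so $j\leq r$. By~(\ref{eqbetween}), $k$ is
the largest index $l<j$ with $d_l<d_j$, so $j$ determines $k$. Furthermore,
$j-1$ is closed. This holds by definition if $j-1=k$, and otherwise
$d_j<d_{j-1}\leq\ell_{j-1}/25$. The map $k\mapsto j(k)-1$ therefore injects
the bad indices into the closed indices other than $r$. Hence at most $p-1$
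indices are bad, and at least $p+1$ are good.

\medskip\noindent\emph{Step 3: the forest and its weights.}
From now on, $k$ and $l$ denote good indices. Write $k\prec l$ if $k<l<j(k)$.
In that case $d_{j(k)}<d_l\leq\eta\ell_l$, so that $j(l)\leq j(k)$. The
relation $\prec$ is therefore transitive. Moreover, (\ref{eqcells})
and~(\ref{eqbetween}) give $m_l\geq24d_l>24\eta\ell_k$, whence
\begin{equation}
\label{eqscale}
\frac{|I_k||J_k|}{m_k}\leq\frac{25}{24}\ell_k\leq\frac{m_l}{10}
\quad\mbox{whenever }k\prec l .
\end{equation}
Define the positive weights
$$
w_l=\prod_{k\prec l}\frac{2m_k}{5|I_k|},
$$
an empty product being one. Each factor is less than one since
$m_k\leq|I_k|$.

\medskip\noindent\emph{Step 4: diagonal dominance.}
Fix $k$. Let $k_0<\dots<k_{s-1}$ be the indices $l\prec k$, and put $k_s=k$.
If $i<i'$, then $k_i<k_{i'}\leq k<j(k_i)$, so $k_i\prec k_{i'}$. By
transitivity, the indices $l\prec k_i$ are exactly $k_0,\dots,k_{i-1}$.
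Let $W_i=w_{k_i}m_{k_i}$. For $1\leq i\leq s$, (\ref{eqscale}) yields
\begin{equation}
\label{eqgeom}
W_{i-1}\leq w_{k_{i-1}}|J_{k_{i-1}}|
=\frac52\,w_{k_i}\frac{|I_{k_{i-1}}||J_{k_{i-1}}|}{m_{k_{i-1}}}
\leq\frac{W_i}{4},
\end{equation}
and so $\sum_{i=0}^sW_i\leq\frac43W_s$. Split the sum
$\sum_{l\neq k}\pi(I_k,J_l)w_l$ into three parts, recalling that the intervals
$J_l$ do not overlap.
\begin{itemize}
\item If $k\prec l$, then $w_l\leq2W_s/(5|I_k|)$. These indices contribute at
most $\frac25W_s$.
\item If $l\prec k$, use $\pi(I_k,J_l)\leq|J_l|$. By~(\ref{eqgeom}), these
indices contribute at most $\frac14\sum_iW_i$.
\item For any other $l\neq k$, let $i\leq s$ be the first index for which
$k_i\prec l$ fails. Since $k_0,\dots,k_{i-1}\prec l$, one has
$w_l\leq w_{k_i}$. Since $l\neq k_i$, the interval $J_l$ does not overlap
$[x_{k_i},x_{j(k_i)}]$, which contains $I_k$. By~(\ref{eqleak}), and because
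$k_i$ is good, the indices $l$ attached to a given $i$ contribute at most
$2d_{k_i}w_{k_i}\leq W_i/12$.
\end{itemize}
Altogether,
$$
\sum_{l\neq k}\pi(I_k,J_l)w_l\leq
\left\{\frac25+\frac43\left(\frac14+\frac1{12}\right)\right\}W_s
=\frac{38}{45}\,\pi(I_k,J_k)w_k .
$$
The matrix $(\pi(I_k,J_l)w_l)$ restricted to the good indices is thus
invertible. Its size is at least $p+1$ and its rank is at most $p$, which is a
contradiction. \hfill$\Box$

\paragraph{Proof of Corollary~\ref{cotail}.}

The integral equals $\int_0^1C(u,u)u^{-2}du$. On a block $[a,b]$ of the
dominating copula, (\ref{eqblock}) gives $B(u,u)u^{-2}\leq au^{-2}+1/(b-a)$,
whose integral over $[a,b]$ is at most $2$. Conversely, the block copula with
$t_k=2^{k-p}$, $1\leq k\leq p$, satisfies $B(u,u)\geq u/2$ for $u\geq t_1$, so
its integral is at least $\frac12(p-1)\log2$. \hfill$\Box$

\paragraph{Proof of Theorem~\ref{thquant}.}

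Let $X=\alpha(U)$ and $Y=\beta(V)$ with $\alpha,\beta\in L_2([0,1])$. We claim
that
\begin{equation}
\label{eqdir}
\E(X-Y)^2\geq(1-s_p(C))\{e_p^2(X)+e_p^2(Y)\}.
\end{equation}
Since $e_p$ is $1$-Lipschitz for the $L_2$ norm, we may assume that $\alpha$
and $\beta$ take their values in some $[-a,a]$. Let $R$ have rank at most $p$
and satisfy $s:=\|T-R\|\leq1$, as $R=0$ does. Let $\psi$ be given by
Lemma~\ref{lemborsuk} with $S=\emptyset$ and $\Lambda\psi=R(\psi\circ\beta)$.
Then
$$
2\E\,\psi(X)\psi(Y)=2\langle\psi\circ\alpha,(T-R)(\psi\circ\beta)\rangle
\leq s\{\E\psi(X)^2+\E\psi(Y)^2\},
$$
and consequently
$$
\E(X-Y)^2\geq\E(\psi(X)-\psi(Y))^2\geq(1-s)\{\E\psi(X)^2+\E\psi(Y)^2\}.
$$
As $|\psi|$ is the distance to at most $p$ points, $\E\psi(X)^2\geq e_p^2(X)$,
and likewise for $Y$. Optimizing over $R$ proves~(\ref{eqdir}).

Now let $X_0$ and $Y_0$ be the standardized versions of $f(U)$ and $g(V)$.
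Applying~(\ref{eqdir}) to $tX_0$ and $\pm Y_0/t$ gives
$$
2|\rho(C;F,G)|\leq t^2\{1-(1-s_p(C))q_p(F)\}+t^{-2}\{1-(1-s_p(C))q_p(G)\},
$$
and it remains to take the infimum over $t>0$. \hfill$\Box$

\paragraph{Proof of Corollary~\ref{coexact}.}

Theorem~\ref{thquant} gives $\rho_p(F,F)\leq1-q_p(F)$. For any margins, define
the deficit of a copula by
$$
\Delta(C)=\int_0^1f(u)g(u)du-\E f(U)g(V)
=\sigma_F\sigma_G\{\rho_\infty(F,G)-\rho(C;F,G)\}.
$$
If $B$ has blocks $K_k$, on which $f$ and $g$ have averages $\bar f_k$ and
$\bar g_k$, then
\begin{equation}
\label{eqdef}
\Delta(B)=\sum_k\int_{K_k}(f-\bar f_k)(g-\bar g_k).
\end{equation}
Take $g=f$ and an optimal quantizer $z_1,\dots,z_p$ of $f(U)$. Since $f$ is
monotone, assigning $u$ to the point $z_k$ nearest to $f(u)$, the smallest one
in case of a tie, cuts $[0,1]$ into at most $p$ intervals. For these blocks,
$\Delta(B)\leq\sum_k\int_{K_k}(f-z_k)^2=\sigma_F^2q_p(F)$. \hfill$\Box$

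\paragraph{Proof of Proposition~\ref{propunif}.}

The space $H$ spanned by $\beta_1,\dots,\beta_p$ contains the functions
$\varphi_u(v)=\int_0^uc(s,v)ds$. They satisfy $0\leq\varphi_u\leq\varphi_1=1$
almost everywhere. For $x$ in the unit sphere of ${\mathbb R}^p$, let
$t_k=x_1^2+\dots+x_k^2$ and $t_0=0$. Whenever $x_k\neq0$, put
$$
\xi_k(v)=\frac{2v-t_{k-1}-t_k}{t_k-t_{k-1}},\qquad
\psi_x=\mathrm{sign}(x_k)\,\xi_k\ \mbox{ on }(t_{k-1},t_k).
$$
Then $|\psi_x|\leq1$, and $\psi_x$ has mean zero on each of these intervals.
The map $x\mapsto\psi_x$ is odd, and it is continuous in $L_2$ by dominated
convergence. The centered functions of $H$ form a space of dimension at most
$p-1$. The Borsuk--Ulam theorem, which states that a continuous odd map from
the unit sphere of ${\mathbb R}^{n+1}$ to ${\mathbb R}^n$ has a zero, thus
provides $x$ such that $\psi_x$ is orthogonal to $H$.

Let $B$ be the block copula defined by the corresponding $t_k$, and let $u$
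lie in a block $[t_{k-1},t_k]$. The function
$\chi=\xi_k-\mathrm{sign}(x_k)\psi_x$ is nonpositive to the left of this
block, zero on it, and nonnegative to its right. Hence
$$
\E\,\xi_k(V)\mathbb{I}\{U\leq u\}=\int_0^1\varphi_u\xi_k
=\int_0^1\varphi_u\chi\geq\int_0^{t_{k-1}}\chi=\int_0^{t_{k-1}}\xi_k .
$$
The last integral is the value of the same expectation under $B$. Since
$\xi_k$ is affine and increasing,
$\int_0^1C(u,v)dv=\E(1-V)\mathbb{I}\{U\leq u\}$ is at most
$\int_0^1B(u,v)dv$. The second assertion follows from~(\ref{eqhoef}).
\hfill$\Box$

\paragraph{Proof of Theorem~\ref{thasym}.}

We use Zador's theorem (\cite{GL}, Theorem~6.2): if $Z$ has a finite moment of
some order larger than two, and if $\mu$ is the density of the absolutely
continuous part of its distribution, then
\begin{equation}
\label{eqzador}
\lim_{n\to\infty}n^2e_n^2(Z)=\frac1{12}\left(\int\mu^{1/3}\right)^3<\infty .
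\end{equation}
For $Z=f(U)$, one has $\int\mu^{1/3}=\int_0^1(f')^{2/3}$. By the
Cauchy-Schwarz inequality, $L=\int_0^1(f'g')^{1/3}$ is therefore finite. Fix
$0<\varepsilon<1/2$, let $K=[\varepsilon,1-\varepsilon]$ and
$L_K=\int_K(f'g')^{1/3}$, and denote by $\hat u$ the point of $K$ nearest
to $u$.

\medskip\noindent\emph{Lower bound on the deficit.}
The function $\Phi(u)=\int_{1/2}^ugf'$ is integrable, since
$|\Phi(u)|\leq(|g(u)|+|g(\frac12)|)\,|f(u)-f(\frac12)|$. Thus
$\Delta(C)=\E D(U,V)$, where
$$
D(u,v)=\Phi(u)-\Phi(v)-g(v)\{f(u)-f(v)\}
=\int_v^u\!\!\int_v^tf'(t)g'(s)\,ds\,dt .
$$
This is the integral of a positive function over one of the two triangles
which make up the square built on the interval with endpoints $u$ and $v$.

Let $h(u)=\int_{1/2}^{\hat u}\sqrt{f'g'}$. By uniform continuity, there is
$\eta>0$ such that $f'(t)g'(s)\geq(1-\varepsilon)h'(t)h'(s)$ for all $s,t$
inside $K$ with $|s-t|\leq\eta$. Restrict the integral defining $D$ to the
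interval with endpoints $\hat u$ and $\hat v$, or to a subinterval of length
$\eta$ if it is longer than $\eta$. With $\delta=\eta\min_K\sqrt{f'g'}$, we
obtain
$$
D(u,v)\geq\frac{1-\varepsilon}{2}\min\{|h(u)-h(v)|,\delta\}^2 .
$$
Let $[-a,a]$ contain the range of $h$, and let $S$ be a finite set such that
each point of $[-a,a]$ is within $\delta/2$ of $S$. Given $C\in\RR_p$, apply
Lemma~\ref{lemborsuk} with $\Lambda\psi=T(\psi\circ h)$. The variables
$\psi(h(U))$ and $\psi(h(V))$ are orthogonal, and
$|\psi(y)-\psi(y')|\leq\min\{|y-y'|,\delta\}$. Therefore
$$
\Delta(C)\geq(1-\varepsilon)\,\E\psi(h(U))^2
\geq(1-\varepsilon)\,e^2_{p+\#S}(h(U)).
$$
The set $S$ depends neither on $p$ nor on $C$, so~(\ref{eqzador}) gives
$$
\liminf_{p\to\infty}p^2\inf_{\RR_p}\Delta\geq(1-\varepsilon)L_K^3/12 .
$$
The right-hand side tends to $L^3/12$ as $\varepsilon\to0$.

\medskip\noindent\emph{Upper bound on the deficit.}
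Fix $0<\theta<1/2$, and let $m=\lfloor\theta p\rfloor$ and $n=p-2m$. Cut $K$
into $n$ blocks on which $(f'g')^{1/3}$ has the same integral. Their lengths
tend to zero, so each of them contributes $(1+o(1))(L_K/n)^3/12$
to~(\ref{eqdef}), uniformly over the blocks.

The functions $f_\varepsilon(u)=f(u)-f(\hat u)$ and
$g_\varepsilon(u)=g(u)-g(\hat u)$ are nondecreasing. Cut the complement $K^c$
of $K$ at the boundaries of the cells of optimal $m$-point quantizers of
$f_\varepsilon(U)$ and $g_\varepsilon(U)$. This adds at most $2m$ blocks. On
each of them $f-f_\varepsilon$ and $g-g_\varepsilon$ are constant, so by the
Cauchy-Schwarz inequality they contribute at most
$e_m(f_\varepsilon(U))\,e_m(g_\varepsilon(U))$ in total. By~(\ref{eqzador}),
$$
\limsup_{p\to\infty}p^2\inf_{\BB_p}\Delta\leq\frac{L^3}{12(1-2\theta)^2}
+\frac{1}{12\theta^2}
\left(\int_{K^c}(f')^{2/3}\int_{K^c}(g')^{2/3}\right)^{3/2}.
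$$
Let $\varepsilon\to0$ and then $\theta\to0$. Since $\BB_p\subset\RR_p$, both
limits equal $L^3/12$, and dividing by $\sigma_F\sigma_G$ ends the proof.
\hfill$\Box$

\paragraph{Proof of Proposition~\ref{propsign}.}

Let $(X,Y)$ have margins $F,G$ and copula $C$. Put $u_i=F(i)$, $v_j=G(j)$ and
$H_{ij}=\PP(X\leq i,Y\leq j)$. The row and column sums of $P_\varepsilon$ show
that $v_i\leq u_i$ and $v_i-u_{i-1}=(\varepsilon+\varepsilon^4)/N$ for
$1\leq i\leq4k$. By~(\ref{eqhoef}),
$$
\Delta(C)=\sum_{i,j}\{\min(u_i,v_j)-H_{ij}\}
=\sum_{j\leq i}\PP(X>i,Y\leq j)+\sum_{j>i}\PP(X\leq i,Y>j).
$$
For $C_\varepsilon$, the second sum vanishes and each entry $\varepsilon^4/N$
is counted six times in the first one. Thus
$\Delta(C_\varepsilon)=6k\varepsilon^4/N\leq2\varepsilon^4$.

Let now $C$ be a mixture of at most $4k-1$ product distributions, and write
$\Delta=\Delta(C)$. Since $N\leq8k$, it suffices to prove that
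$\Delta\geq\{\varepsilon/(8kN)\}^2$, and we may assume that
$\Delta\leq\varepsilon/(4N)$. From $H_{ii}\geq v_i-\Delta$,
$H_{i-1,i}\leq u_{i-1}$ and $H_{i,i-1}\leq v_{i-1}$, we get
$$
\PP(X=Y=i)=H_{ii}-H_{i-1,i}-H_{i,i-1}+H_{i-1,i-1}
\geq v_i-u_{i-1}-2\Delta\geq\frac{\varepsilon}{2N}.
$$
The table of $(X,Y)$ is a sum of at most $4k-1$ nonnegative matrices of rank
one. Each of its $4k$ diagonal entries receives at least $\varepsilon/(8kN)$
from one of them, so a single matrix $Q$ serves two indices $i<l$. Then
$$
\Delta\geq\PP(X>i,Y\leq i)\geq Q_{li}\geq Q_{li}Q_{il}=Q_{ii}Q_{ll}
\geq\left(\frac{\varepsilon}{8kN}\right)^2,
$$
as required. \hfill$\Box$

\subsection{Proofs of auxiliary results}

\paragraph{Proof of Lemma~\ref{lemgreedy}.}

On the boundary of $[a,b]^2$, the right-hand side of~(\ref{eqsteep}) equals
$M(u,v)\geq C(u,v)$. A point satisfying~(\ref{eqsteep}) is thus interior, and
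a steep interval remains steep when its endpoints are slightly moved. Let
$t_0=0$, and let $t_k$ be the largest $t\in[t_{k-1},1]$ such that
$[t_{k-1},t]$ is a single point or is not steep.

If $t_n=1$, the nondegenerate intervals $[t_{k-1},t_k]$ define some
$B\in\BB_n$, and $C\leq B$ by~(\ref{eqblock}). Otherwise put $y_n=1>t_n$ and
proceed backwards. Given $y_k>t_k$, the interval $[t_{k-1},y_k]$ is steep. If
$k\geq2$, so is $[y_{k-1},y_k]$ for some $y_{k-1}\in(t_{k-1},y_k)$. With
$y_0=0$, the $n$ intervals $[y_{k-1},y_k]$ are steep. \hfill$\Box$

\paragraph{Proof of Lemma~\ref{lemcell}.}

Let $(u,v)$ satisfy~(\ref{eqsteep}), and write $h=b-a$, $s=u-a$ and $t=v-a$.
Since $(h-s)(h-t)\geq0$,
\begin{equation}
\label{eqst}
s+t\leq h+st/h .
\end{equation}
(i) A copula is $1$-Lipschitz in each variable, so
$$
C(a,a)\geq C(u,v)-s-t>a+st/h-s-t\geq a-h .
$$
(ii) Take $I=[x,u]$ and $J=[x,v]$, and put $y=a-x$ and $\gamma=C(u,v)-x$.
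Then $\gamma>y+st/h$, so that $\gamma>25d(x)$. By~(\ref{eqst}),
$$
\gamma(b-x)\geq(y+st/h)(y+h)\geq(y+s)(y+t)=|I||J| .
$$
Finally,
$$
m=C(u,v)-C(x,v)-C(u,x)+C(x,x)\geq\gamma-d(x)\geq\tfrac{24}{25}\gamma ,
$$
which yields the three inequalities. \hfill$\Box$

\paragraph{Proof of Lemma~\ref{lemborsuk}.}

For $x=(x_0,\dots,x_p)$ in the unit sphere of ${\mathbb R}^{p+1}$, let
$z_k=-a+2a\sum_{i<k}x_i^2$ for $1\leq k\leq p$, $z_0=-\infty$ and
$z_{p+1}=+\infty$. With the convention $\mathrm{dist}(y,\emptyset)=+\infty$,
define on $[-a,a]$
$$
\tau_k(y)=\min\{\mathrm{dist}(y,S),(y-z_k)_+,(z_{k+1}-y)_+\},\qquad
\psi_x=\sum_{k=0}^p\mathrm{sign}(x_k)\,\tau_k .
$$
Each $\tau_k$ is $1$-Lipschitz and vanishes outside $(z_k,z_{k+1})$. Hence
$\psi_x$ is $1$-Lipschitz and has the required absolute value. Moreover,
$\tau_k$ depends continuously on $x$ for the uniform norm, and
$0\leq\tau_k\leq2ax_k^2$. The map $x\mapsto\psi_x$ is therefore continuous,
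including where some $x_k$ vanishes. It is odd, so $x\mapsto\Lambda\psi_x$ has
a zero by the Borsuk--Ulam theorem. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{AG} Amblard, C. and Girard, S., 2002.
Symmetry and dependence properties within a semiparametric family of bivariate
copulas. {\em Journal of Nonparametric Statistics}, {\bf 14}, 715--727.

\bibitem{AGM} Amblard, C., Girard, S. and Menneteau, L., 2013.
Bivariate copulas defined from matrices. {\em arXiv preprint}.

\bibitem{BKG} Bairamov, I., Kotz, S. and Gebizlioglu, O. L., 2001.
The Sarmanov family and its generalization.
{\em South African Statistical Journal}, {\bf 35}, 205--224.

\bibitem{BL} Beasley, L. B. and Laffey, T. J., 2009.
Real rank versus nonnegative rank.
{\em Linear Algebra and its Applications}, {\bf 431}, 2330--2335.

\bibitem{BW} Blier-Wong, C., 2026.
Stochastic representation of Sarmanov copulas. {\tt arXiv:2601.09016}.

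\bibitem{GL} Graf, S. and Luschgy, H., 2000.
{\em Foundations of quantization for probability distributions}.
Lecture Notes in Mathematics, {\bf 1730}, Springer.

\bibitem{HR} Hobby, C. R. and Rice, J. R., 1965.
A moment problem in $L_1$ approximation.
{\em Proceedings of the American Mathematical Society}, {\bf 16}, 665--670.

\bibitem{HK84} Huang, J. S. and Kotz, S., 1984.
Correlation structure in iterated Farlie-Gumbel-Morgenstern distributions.
{\em Biometrika}, {\bf 71}, 633--636.

\bibitem{HK99} Huang, J. S. and Kotz, S., 1999.
Modifications of the Farlie-Gumbel-Morgenstern distributions. A tough hill to
climb. {\em Metrika}, {\bf 49}, 135--145.

\bibitem{KLLOT} Kwok, T. C., Lau, L. C., Lee, Y. T., Oveis Gharan, S. and
Trevisan, L., 2013. Improved Cheeger's inequality: analysis of spectral
partitioning algorithms through higher order spectral gap.
{\em Proceedings of the 45th ACM Symposium on Theory of Computing}, 11--20.

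\bibitem{LMT} Li, X., Mikusi\'nski, P. and Taylor, M. D., 1998.
Strong approximation of copulas.
{\em Journal of Mathematical Analysis and Applications}, {\bf 225}, 608--623.

\bibitem{LH} Lin, G. D. and Huang, J. S., 2011.
Maximum correlation for the generalized Sarmanov bivariate distributions.
{\em Journal of Statistical Planning and Inference}, {\bf 141}, 2738--2749.

\bibitem{MAX} Max, J., 1960. Quantizing for minimum distortion.
{\em IRE Transactions on Information Theory}, {\bf 6}, 7--12.

\bibitem{MP} Micchelli, C. A. and Pinkus, A., 1977.
Best mean approximation to a 2-dimensional kernel by tensor products.
{\em Bulletin of the American Mathematical Society}, {\bf 83}, 400--402.

\bibitem{NELSEN06} Nelsen, R. B., 2006.
{\em An introduction to copulas}, second edition. Springer.

\bibitem{PINKUS} Pinkus, A., 1985.
{\em $n$-widths in approximation theory}. Springer.

\bibitem{SCP} Scetbon, M., Cuturi, M. and Peyr\'e, G., 2021.
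Low-rank Sinkhorn factorization.
{\em Proceedings of the 38th International Conference on Machine Learning}.

\bibitem{SL} Shubina, M. and Lee, M.-L. T., 2004.
On maximum attainable correlation and other measures of dependence for the
Sarmanov family of bivariate distributions.
{\em Communications in Statistics - Theory and Methods}, {\bf 33}, 1031--1052.

\bibitem{TCHEN} Tchen, A. H., 1980.
Inequalities for distributions with given marginals.
{\em The Annals of Probability}, {\bf 8}, 814--827.

\end{thebibliography}
\end{document}
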